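# Short Proofs for the Capacity Inverse Minimum Cost Flow Problem under the Weighted Hamming Distances

Claude

*Autonomous unpublished manuscript*

*The capacity inverse minimum cost flow problem asks for a cheapest change of the arc bounds that makes a prescribed flow optimal. Aman and Tayyebi proved that it is strongly NP-hard on bipartite networks under the sum-type weighted Hamming distance. They also solved the bottleneck-type case in $O(nm\log n)$ time on networks with $n$ nodes, $m$ arcs and no parallel arcs. We give short proofs of both results. For hardness, we take the assignment problem whose cost matrix is the negative of the adjacency matrix of a graph. The least number of bounds that must change to make the identity assignment optimal is then the size of a minimum node cover. The verification uses only the definition of optimality. The bottleneck-type result follows from one inclusion between sets of flows.*

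***Keywords:*** *Inverse problem, minimum cost flow, assignment problem, Hamming distance, node cover, complexity*

## 1. Introduction

In inverse optimization, a solution is prescribed and the data must be adjusted so that it becomes optimal; Heuberger [8] surveys the subject. Our underlying problem is the minimum cost flow problem on a directed graph $G(V,A)$ with $n$ nodes and $m$ arcs:

$$
\begin{aligned}
\min\ & \sum_{(i,j)\in A} c_{ij}x_{ij}\\
\text{s.t.}\ & \sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b_i, && i\in V,\\
& l_{ij}\le x_{ij}\le u_{ij}, && (i,j)\in A.
\end{aligned}\tag{1}
$$

The data are rational and $0\le \boldsymbol l\le\boldsymbol u$. Arcs are ordered pairs of nodes, so $m\le n^2$.

One may adjust either the costs or the bounds in (1). Changes of the costs were studied by Ahuja and Orlin [3] for the $l_1$ and $l_\infty$ norms, and by Jiang et al. [9] for the Hamming distances. Güler and Hamacher [7] considered changes of the capacities. They obtained NP-hardness for the $l_1$ norm from the feedback arc set problem, and gave a greedy algorithm for the $l_\infty$ norm. For the weighted Hamming distances, Liu and Yao [11] derived APX-hardness of the sum-type case from the weighted feedback arc set problem, and solved the bottleneck-type case in $O(nm^2)$ time. Aman and Tayyebi [4] allowed both lower and upper bounds to change. Their Theorem 4.1 establishes strong NP-hardness of the sum-type case on bipartite networks, and their Proposition 3.7 gives the bound $O(nm\log n)$ for the bottleneck-type case.

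We reprove these two results of [4]. The main simplification is in the hardness proof. Our instance is a variant of theirs, but we verify it without residual networks, an optimality criterion or a normal form for solutions. Fixing the diagonal entries indexed by a node cover makes the objective identically zero, while an uncovered edge lets us exchange two rows and lower the cost. The only external fact used in this proof is the NP-completeness of node cover.

Section 2 defines the problems. Sections 3 and 4 treat the bottleneck-type and sum-type cases and can be read independently. Section 5 compares the proofs with earlier ones, and Section 6 concludes.

## 2. Preliminaries

An instance consists of problem (1), a feasible flow $\boldsymbol x^0$, nonnegative *tolerances* $\boldsymbol p^l,\boldsymbol q^l,\boldsymbol p^u,\boldsymbol q^u$ and nonnegative *penalties* $\boldsymbol w^l,\boldsymbol w^u$. A pair $(\hat{\boldsymbol l},\hat{\boldsymbol u})$ of new bounds is *admissible* if, on every arc,

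$$
\begin{aligned}
l_{ij}-p^l_{ij}&\le \hat l_{ij}\le\min\{x^0_{ij},\,l_{ij}+q^l_{ij}\},\\
\max\{x^0_{ij},\,u_{ij}-p^u_{ij}\}&\le \hat u_{ij}\le u_{ij}+q^u_{ij}.
\end{aligned}\tag{2}
$$

In particular, $\boldsymbol x^0$ obeys every admissible pair of bounds. An admissible pair is *feasible* if $\boldsymbol x^0$ is optimal for (1) under these bounds.

A pair incurs the penalty $w^l_{ij}$ when $\hat l_{ij}\ne l_{ij}$, and the penalty $w^u_{ij}$ when $\hat u_{ij}\ne u_{ij}$. We consider three minimization problems over feasible pairs.

- The *bottleneck-type problem* minimizes the largest penalty incurred, taken to be $0$ if nothing is modified.
- The *sum-type problem* minimizes the total penalty incurred.
- The *restricted sum-type problem* does the same, but every modified bound must equal the value of $\boldsymbol x^0$ on its arc.

These are problems (2), (3) and (9) of [4], respectively.

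The following classical test [2] is needed only in Section 3. The *residual network* of an admissible pair has an arc $(i,j)$ of cost $c_{ij}$ whenever $x^0_{ij}<\hat u_{ij}$, and an arc $(j,i)$ of cost $-c_{ij}$ whenever $x^0_{ij}>\hat l_{ij}$. Any parallel arcs that arise are kept.

**Lemma 2.1.** An admissible pair is feasible if and only if its residual network has no negative directed cycle. This can be tested in $O(nm)$ time.

**Proof.** Sending a small amount around a negative cycle gives a flow cheaper than $\boldsymbol x^0$. Conversely, if $\boldsymbol x$ is a cheaper flow, the positive and negative parts of $\boldsymbol x-\boldsymbol x^0$ define a nonnegative circulation of negative cost in the residual network. This circulation decomposes into directed cycles, one of which must be negative. The Bellman–Ford algorithm detects a negative cycle in $O(nm)$ time [2]. □

## 3. The Bottleneck-type Case

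For $t\ge0$, tighten every bound of penalty at most $t$ as far as (2) permits:

$$
l^t_{ij}=\begin{cases}\min\{x^0_{ij},\,l_{ij}+q^l_{ij}\},& w^l_{ij}\le t,\\ l_{ij},&\text{otherwise,}\end{cases}
\qquad
u^t_{ij}=\begin{cases}\max\{x^0_{ij},\,u_{ij}-p^u_{ij}\},& w^u_{ij}\le t,\\ u_{ij},&\text{otherwise.}\end{cases}
$$

**Theorem 3.1.** The bottleneck-type problem has a feasible pair of value at most $t$ if and only if $(\boldsymbol l^t,\boldsymbol u^t)$ is feasible.

**Proof.** The pair $(\boldsymbol l^t,\boldsymbol u^t)$ is admissible and has value at most $t$, which proves one direction.

For the other, let $(\hat{\boldsymbol l},\hat{\boldsymbol u})$ be feasible with value at most $t$. It leaves all bounds of penalty greater than $t$ unchanged, so (2) gives

$$\hat{\boldsymbol l}\le \boldsymbol l^t\le \boldsymbol x^0\le \boldsymbol u^t\le\hat{\boldsymbol u}.$$

Thus the flows obeying $(\boldsymbol l^t,\boldsymbol u^t)$ include $\boldsymbol x^0$ and form a subset of those obeying $(\hat{\boldsymbol l},\hat{\boldsymbol u})$. Since $\boldsymbol x^0$ is cheapest in the larger set, it is cheapest in the smaller one. □

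**Algorithm 1.**

**Step 1:** List the distinct numbers among $0$ and the penalties as $t_1<\dots<t_f$.

**Step 2:** If $(\boldsymbol l^{t_f},\boldsymbol u^{t_f})$ is not feasible, report that no feasible pair exists and stop.

**Step 3:** Find by binary search the least $t\in\{t_1,\dots,t_f\}$ for which $(\boldsymbol l^t,\boldsymbol u^t)$ is feasible, and return that pair.

**Proposition 3.2.** Algorithm 1 solves the bottleneck-type problem in $O(nm\log n)$ time.

**Proof.** The value of every pair is one of $t_1,\dots,t_f$. By Theorem 3.1, the test at $t$ succeeds exactly when an optimum exists and is at most $t$. This justifies Steps 2 and 3. Since $f\le 2m+1\le 2n^2+1$, sorting takes $O(m\log n)$ time and there are $O(\log n)$ tests. Each takes $O(nm)$ time by Lemma 2.1. □

**Remark 1.** As observed in [4], the penalties $\boldsymbol w^l=\boldsymbol x^0-\boldsymbol l$ and $\boldsymbol w^u=\boldsymbol u-\boldsymbol x^0$ also solve the $l_\infty$ problem. If the algorithm stops at $t$, its output moves no bound by more than $t$. Conversely, take any feasible pair at $l_\infty$ distance $d$ from $(\boldsymbol l,\boldsymbol u)$, and reset every bound that differs from $x^0_{ij}$ to its original value. This creates no residual arc, so the pair stays feasible. Each bound still modified has moved by exactly its penalty, and hence $t\le d$.

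## 4. The Sum-type Case

A *node cover* of a simple undirected graph is a set of nodes meeting every edge. Deciding whether a given graph has a node cover of size at most a given integer $k$ is NP-complete [10].

**Theorem 4.1.** The sum-type problem and its restricted version are strongly NP-hard, even on complete bipartite networks with unit penalties, lower bounds $0$, upper bounds $1$ and costs in $\{0,-1\}$.

**Proof.** Let $\bar G$ be a graph on $\{1,\dots,r\}$, and let $k\le r$. Form the assignment network with unit supplies at $1,\dots,r$, unit demands at $1',\dots,r'$, and all arcs $(i,j')$, each with bounds $0$ and $1$. We write a flow as an $r\times r$ matrix $(x_{ij})$ whose row and column sums are $1$. Put

$$
c_{ij}=\begin{cases}-1,&\{i,j\}\text{ is an edge of }\bar G,\\ 0,&\text{otherwise.}\end{cases}
$$

Let $\boldsymbol x^0$ be the identity matrix, which has cost $0$. All penalties and all tolerances $q^l_{ij}$ equal $1$. The other tolerances play no role and may be set to $0$.

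**Claim.** $\bar G$ has a node cover of size at most $k$ if and only if some feasible pair modifies at most $k$ bounds.

*Necessity:* Given a node cover $S$, raise $l_{ii}$ to $1$ for each $i\in S$. Any flow obeying the new bounds has $x_{ii}=1$ for $i\in S$, so it vanishes elsewhere in row $i$ and column $i$. Every entry of cost $-1$ is off the diagonal and lies in one of these rows or columns, because $S$ is a cover. Hence every such flow costs $0$, and $\boldsymbol x^0$ is optimal.

*Sufficiency:* Given a feasible pair modifying at most $k$ bounds, let $S$ index the rows containing a modified bound, so that $|S|\le k$. Suppose an edge $\{i,j\}$ misses $S$, and exchange rows $i$ and $j$ of $\boldsymbol x^0$. The resulting flow obeys the bounds in these two rows, which are still $0$ and $1$. It obeys them in the other rows too, since there it equals $\boldsymbol x^0$. Its cost is $-2$, contradicting the optimality of $\boldsymbol x^0$. Hence $S$ is a node cover.

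The pair built in the first part belongs to the restricted version, and the second part applies to every feasible pair. So the claim holds for both versions. The construction takes polynomial time and all its data are $0$ or $\pm1$, which gives strong NP-hardness. □

**Remark 2.** Negative costs are only a convenience, since adding $1$ to every arc cost adds $r$ to the cost of every flow. The proof is also unchanged if the off-diagonal arcs that correspond to no edge of $\bar G$ are deleted. Finally, the substitution $y_{ij}=1-x_{ij}$ gives a transportation problem with supplies and demands $r-1$ and costs $-c_{ij}$, and it interchanges the roles of lower and upper bounds. The problem therefore remains strongly NP-hard on bipartite networks when only upper bounds may change.

## 5. Comparison of Results

The closest earlier proof is that of Aman and Tayyebi [4]. The reduction from node cover, the two copies of each node and the diagonal flow are theirs. Deleting arcs and shifting costs as in Remark 2 recovers their instance. They first establish a normal form for optimal solutions (their Proposition 3.3) in order to pass to the restricted problem. They then construct the residual network, observe that all its cycles are negative, and show that a node cover destroys them all.

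None of these steps is needed in Section 4. With the adjacency matrix as the objective, a cover visibly annihilates every cost term. Charging each modified bound to its row handles arbitrary modifications at once, so no normal form is required.

The hardness proofs in [7, 11] start from feedback arc set. That route can also reach bipartite networks: take the zero circulation with unit capacities and costs $-1$, and subdivide every arc. However, it relies on the hardness of feedback arc set, which Karp [10] obtains from node cover by splitting each node in two. Measured from node cover, it involves two reductions and a correspondence between cheaper flows and directed cycles. Section 4 uses one reduction and one exchange of rows.

Related ideas occur in other settings. Fixing edges of a perfect matching to exclude its competitors is the idea behind forcing sets, whose minimization is NP-hard on bipartite graphs [1]. Smeulders et al. [12] reduce independent set to the problem of discarding the fewest observations that violate a revealed preference axiom.

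In the bottleneck-type case, the threshold method is classical [6], and binary search was applied to inverse Hamming problems in [4, 5]. Our running time is that of [4]. The simplification is that maximal tightening reduces correctness to an inclusion of feasible sets. This replaces their normal form and their comparison of residual arc sets.

## 6. Conclusion

Strong NP-hardness of the sum-type problem can be read directly from an assignment matrix, and the bottleneck-type algorithm follows from the fact that tightening bounds around an optimal flow keeps it optimal. The reduction preserves the optimal value and turns every feasible pair into a node cover of no greater size. Consequently, every constant-factor inapproximability result for node cover also applies to the instances of Theorem 4.1.
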